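# Worst-Case Broadcast Overhead under Optimal Channel Assignment in Single-Radio Multi-Channel Unit Disk Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a good choice of channels can reduce broadcast latency in Single-Radio Multi-Channel (SR-MC) networks, for centralized schedules on Unit Disk Graphs. A broadcast of depth $l$ needs at least $l$ slots, and You, Yuan, Tang and Chen gave schedules of length at most $(k+23)l$ for any assignment of $k$ reception channels. We determine, up to constant factors, the worst-case overhead above $l$ that remains under the best assignment. If the assignment may depend on the source or change in every slot, the overhead is $\Theta(1+(\log l)/k)$ for all $k\ge1$ and $l\ge2$. The lower bound holds even with many radios per node, and a polynomial-time single-radio algorithm attains it when node positions are known. If one assignment must serve all sources, the overhead is $\Theta(\log l)$ however many channels are available, which is the same order as with one channel. Three possible sources are enough to force this.

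## I. Introduction

In a Single-Radio Multi-Channel (SR-MC) wireless ad-hoc network, a node listens on one of $k$ orthogonal channels and may retune its radio in order to transmit. The extra channels affect broadcast in two opposite ways. Nearby nodes can transmit together without collision, but one transmission reaches only the neighbors that listen on its channel.

You, Yuan, Tang and Chen [1] studied minimum latency broadcast in this model on Unit Disk Graphs (UDGs). Their channel assignment is *semi-dynamic*: each reception channel is fixed when the network is initialized. They obtained latency at most $(k+23)l$, where $l$ is the depth of the shortest-path tree of the source, and they used $l$ as the lower bound. Their simulated latencies are close to $l$, which they attribute to parallel transmissions on different channels. They left *dynamic* assignment, in which reception channels may change over time, as future work.

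In this paper, we ask how close to $l$ any scheduler can come in the worst case, even if it may design the channel assignment. We call the latency minus $l$ the *overhead*. Putting all nodes on one channel gives overhead $O(\log l)$ by a theorem of Huang et al. [3], and this is the best previous guarantee that we know for a designed assignment. Our contributions are as follows, with logarithms in base 2.

- For all $k\ge1$ and $l\ge2$, we construct a UDG of depth $l$ on which the overhead is at least $\lceil\lfloor\log l\rfloor/(k+2)\rceil$. This holds with dynamic assignment and any number of radios per node (Theorem 1).
- We give a matching algorithm. From the node positions and the source, it computes an assignment and a single-radio schedule with overhead at most $1+O((\log l)/k)$ (Theorem 2). Thus $\Theta(\log l)$ channels are necessary and sufficient for constant overhead, whatever the number of nodes.
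- We show that semi-dynamic assignment cannot obtain this gain. For every large $l$, there is a UDG with three sources of depth $l$ such that every assignment, with any number of channels, leaves overhead $\Omega(\log l)$ for one of them (Theorem 3).

Both lower bounds hold for every assignment, including the random one of [1]. The algorithm chooses its own assignment, so it does not apply when the assignment is prescribed.

Section II reviews earlier work, and Section III fixes the model. Sections IV and V prove the lower and upper bounds for dynamic assignment. Section VI treats semi-dynamic assignment, and Section VII concludes.

## II. Related Works

For single-channel UDGs, Gandhi et al. [2] gave schedules of length $O(l)$, and Huang et al. [3] reached $l+O(\log l)$. In general graphs, radius two can already force $\Omega(\log^2 n)$ slots [4], but those graphs are not UDGs. Schedules with small additive overhead commonly assign ranks to the paths of a tree and pipeline along paths of equal rank [5], [6]. Cicalese et al. [7] use a threshold larger than two for increasing a rank. Section V borrows these ideas. It increases a rank when many paths meet in a geometric cell, whether or not they meet in the tree.

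For multi-channel networks, Shan et al. [8] gave an approximation algorithm for minimum latency broadcast. Claude et al. [9] gave algorithms and hardness results when each edge has a prescribed set of channels. Newport [10] showed that the $\Omega(D\log(n/D))$ lower bound for distributed broadcast at diameter $D$ survives multiple channels, even in UDGs. That bound relies on the topology being unknown, whereas ours hold with full knowledge. We are not aware of an earlier bound on the overhead under an optimal assignment as a function of $k$, or of a separation between dynamic and semi-dynamic assignment for this problem.

Serving many receivers in one slot is the conflict-free coloring problem of Even et al. [11], surveyed in [12]. They showed that $O(\log m)$ colors suffice for $m$ points with respect to disks, and that $\Omega(\log m)$ colors are needed already for intervals. We use their upper bound as a black box, and Lemma 2 is their halving argument. These results concern a single hop. Our task is to determine how such losses accumulate over many hops.

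## III. Preliminaries

### A. Network Model and Assumptions

The network is a connected UDG $G=(V,E)$. Its nodes are distinct points of the plane, and two nodes are adjacent if their Euclidean distance is at most 1. Time is slotted. An assignment $A:V\to\{1,\dots,k\}$ gives each node a reception channel.

The source $s$ is informed at time 0. In each slot $t\ge1$, every node informed before $t$ may transmit on one channel of its choice. An uninformed node $v$ becomes informed if exactly one of its neighbors transmits on $A(v)$. We denote this slot by $\mathrm{rcv}(v)$ and call that neighbor the *sender* of $v$. Following senders back from $v$ gives the *delivery path* from $s$ to $v$. It is a simple path along which $\mathrm{rcv}$ strictly increases.

Schedules are computed centrally. We allow them to contain collisions, so our lower bounds also cover collision-free schedules.

### B. Problem Statement

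Let $T(G,s,A)$ be the least number of slots in which all nodes can be informed. The *depth* of $s$ is $l=\max_v\mathrm{dist}(s,v)$, where $\mathrm{dist}$ counts hops. Clearly $T(G,s,A)\ge l$.

Under dynamic assignment, a node may change its reception channel in every slot. The optimal latency is then
$$T_k(G,s)=\min_A T(G,s,A).$$
Indeed, given a dynamic schedule, let $A(v)$ be the channel on which $v$ first receives the message. By induction on time, the same transmissions inform every node at least as early under $A$.

Under semi-dynamic assignment, $A$ is chosen with knowledge of $G$, but before the source is known. The schedule may still depend on the source. We judge $A$ by its largest overhead over the possible sources, with one broadcast running at a time.

### C. Graph-Theoretic Definitions and Results

Layer $L_i$ consists of the nodes at distance $i$ from $s$. We fix a shortest-path tree, so each node of $L_i$ with $i\ge1$ has a *parent* in $L_{i-1}$. We use two published results.

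**Fact 1** ([11]; see [12, Section 2.1.1]). *There is an integer $c_0$ such that, for $m\ge2$, any set of at most $m$ points in the plane can be colored in polynomial time with at most $c_0\log m$ colors as follows. Every disk that contains one of the points contains a point whose color occurs only once in that disk.*

**Fact 2** ([3]). *In a single-channel UDG whose source has depth $l\ge2$, a broadcast schedule of length $l+O(\log l)$ can be computed in polynomial time.*

## IV. Lower Bound for Dynamic Assignment

In this section, we build a *fan* with $2^{k+1}-1$ outgoing rays, of which $k$ channels cannot serve all on time. We then attach a smaller fan to the end of every ray, so that the delays add up.

### A. Construction Description

Put $m=2^k$, $\alpha=\pi/(2m)$ and $\varepsilon=1/(8m^2)$. For $1\le j\le 2m-1$, let $\mathbf n_j=(\cos j\alpha,\sin j\alpha)$, let $\nu(j)$ be the largest power of two dividing $j$, and let
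$$I_j=\{i\text{ odd}:|i-j|<\nu(j)\}.$$
If $j$ is odd, then $I_j=\{j\}$. Otherwise $I_j$ is the disjoint union of $I_{j-\nu(j)/2}$ and $I_{j+\nu(j)/2}$.

A fan with ray length $B\ge0$ has the following nodes:

1. an *entry* at $(0,-1/2)$;
2. a *relay* $u_i=\varepsilon\mathbf n_i$ for each odd $i$ with $1\le i\le 2m-1$;
3. *ray nodes* $v_{j,t}=(r_j+t)\mathbf n_j$ for $1\le j\le2m-1$ and $t=0,\dots,B$.

Here
$$r_j=\varepsilon\cos\beta_j+\sqrt{1-\varepsilon^2\sin^2\beta_j},\qquad \beta_j=(\nu(j)-\tfrac12)\alpha .$$
Thus $v_{j,0}$ is at distance exactly 1 from the two points of norm $\varepsilon$ that make angle $\beta_j$ with $\mathbf n_j$. In particular, $|r_j-1|\le\varepsilon$.

Let $G_1$ be the fan with $B=0$, and let $l_h$ denote the depth of the entry of $G_h$. For $h\ge2$, form $G_h$ from a fan with $B=2m(l_{h-1}+1)$. For each $j$, add a copy of $G_{h-1}$ whose entry is $v_{j,B}$, rotated so that its upward direction becomes $\mathbf n_j$.

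### B. Latency Analysis

**Lemma 1.** *In $G_h$, every node other than the entry lies strictly above the entry. The outermost fan has the following properties.*

1. *The neighbors of the entry are the relays.*
2. *Relay $u_i$ is adjacent to $v_{j,t}$ if and only if $t=0$ and $i\in I_j$.*
3. *For $t<t'$, the nodes $v_{j,t}$ and $v_{j',t'}$ are adjacent if and only if $j=j'$ and $t'=t+1$.*
4. *In each attached copy of $G_{h-1}$, only the entry has neighbors outside the copy.*

*Moreover, $l_h\le 2\cdot2^{(k+2)(h-1)}$.*

*Proof.* Relays are within $1/2+\varepsilon$ of the entry. Ray nodes have positive height, so their squared distance from the entry is at least $(1-\varepsilon)^2+1/4>1$. This gives (1) within the fan.

The distance from $u_i$ to $v_{j,0}$ increases strictly with the angle $|i-j|\alpha$, and it equals 1 at angle $\beta_j$. For $t\ge1$, the distance from $u_i$ to $v_{j,t}$ is at least $2-2\varepsilon$. This gives (2).

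Statement (3) is clear for $j=j'$. Otherwise, the norms $r,r'$ of the two nodes satisfy $r'-r\ge1-2\varepsilon$ and $rr'\ge1$. Their squared distance is at least
$$(r'-r)^2+4rr'\sin^2(\alpha/2)\ge1-4\varepsilon+1/m^2>1 .$$

Copy $j$ lies within Euclidean distance $l_{h-1}$ of $v_{j,B}$. That node is at distance at least $B\sin\alpha\ge B/m=2l_{h-1}+2$ from the horizontal axis and from every other ray. Hence the copy has height at least 2, and it has no edge to the entry, the relays, the other rays or the other copies. By induction, its non-entry nodes lie strictly beyond $v_{j,B}$ in direction $\mathbf n_j$. They are therefore not adjacent to any $v_{j,t}$ with $t<B$. This gives (4) and the first assertion.

It follows that $v_{j,t}$ is $t+2$ hops from the entry. Thus $l_1=2$ and
$$l_h=2+2m(l_{h-1}+1)+l_{h-1}\le4m\,l_{h-1},$$
where we used $m\ge2$ and $l_{h-1}\ge2$. ∎

In the next two statements, a node may transmit on any set of channels and listen on all channels. It receives the message if some channel is used by exactly one of its neighbors.

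**Lemma 2.** *The relays of a fan cannot inform all the nodes $v_{j,0}$ in one slot.*

*Proof.* Suppose they do. We show by induction on $\nu(j)$ that the relays indexed by $I_j$ use at least $1+\log\nu(j)$ channels in total.

Since $v_{j,0}$ receives the message, some channel $c$ is used by exactly one of these relays. This settles the case $\nu(j)=1$. Otherwise, one of the two halves of $I_j$ does not contain that relay. This half does not use $c$, and by induction it uses at least $\log\nu(j)$ other channels.

For $j=m$, we obtain $k+1$ channels, a contradiction. ∎

**Theorem 1.** *For all $k\ge1$ and $l\ge2$, there is a UDG $G$ with a source $s$ of depth $l$ such that*
$$T_k(G,s)\ge l+\left\lceil\frac{\lfloor\log l\rfloor}{k+2}\right\rceil .$$
*The bound also holds if every node can use all $k$ channels at once.*

*Proof.* Consider a copy of $G_h$ that the message can reach only through its entry, and let the entry be informed at time $\tau$. We claim that some node of the copy is informed no earlier than $\tau+l_h+h$.

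A node of the copy that is $d$ hops from the entry is informed no earlier than $\tau+d$. In slot $\tau+2$, therefore, the only neighbors of the nodes $v_{j,0}$ that can transmit are relays. By Lemma 2, some $j$ has $\mathrm{rcv}(v_{j,0})\ge\tau+3$. This proves the claim for $h=1$.

For $t\ge1$, the only neighbor of $v_{j,t}$ closer to the entry is $v_{j,t-1}$. Induction on $t$ gives $\mathrm{rcv}(v_{j,t})\ge\tau+t+3$. Applying the claim to the copy of $G_{h-1}$ at $v_{j,B}$, we find a node informed no earlier than
$$(\tau+B+3)+l_{h-1}+(h-1)=\tau+l_h+h .$$

Now take $h=\lceil\lfloor\log l\rfloor/(k+2)\rceil$. Then $1+(k+2)(h-1)\le\lfloor\log l\rfloor$, so $l_h\le l$. Attach a vertical path of $l-l_h$ unit edges below the entry of $G_h$, and let $s$ be its lowest node. By Lemma 1, this creates no other edges. The depth of $s$ is $l$, and the claim gives latency at least $l+h$. ∎

## V. Ranked Transmission Scheduling

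In this section, we present Ranked Transmission Scheduling (RTS), whose overhead matches Theorem 1 up to a constant factor. By Fact 1, $k$ channels can accommodate $2^{\Theta(k)}$ simultaneous transmitters in a small cell. Whenever more shortest paths than this pass through a cell, RTS replaces their initial parts by a single path that runs three slots ahead of them.

### A. Algorithm Description

Partition the plane into *cells* $[a/2,(a+1)/2)\times[b/2,(b+1)/2)$, for integers $a,b$. The nodes in a cell form a clique. Along an edge of $G$, each cell index changes by at most 2, so at most $(4l+1)^2$ cells contain nodes. The *class* of a cell is $(a\bmod5,\,b\bmod5)$. Points in distinct cells of one class are more than 2 apart.

If $k<250c_0$, RTS uses one channel and Fact 2. Otherwise, put $\mu=\lfloor k/(50c_0)\rfloor\ge5$ and $M=2^\mu$. Then
$$25c_0\log(25M)\le k. \tag{1}$$

**Algorithm 1: Ranked Transmission Scheduling**

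1. In each nonempty cell, choose a *leader* and put a token of rank 0 on it.
2. For $i=l,l-1,\dots,0$, do the following.
   - For $r=0,1,\dots$ in increasing order, consider each cell whose nodes in $L_i$ hold at least $M$ tokens of rank $r$. Delete all these tokens, and create one token of rank $r+1$ on a node that held one of them.
   - If $i>0$, move every remaining token in $L_i$ to the parent of its node.
3. Let $\rho$ be the largest rank that occurs. Let $X_{i,r}$ be the set of nodes of $L_i$ that ever held a token of rank $r$.
4. Color the nodes of $X_{i,r}$ in each cell by Fact 1. Identify each pair (class, color) with a channel, and let each node of $X_{i,r}$ transmit on its pair in slot
$$\tau(i,r)=i+1+3(\rho-r).$$
5. For each $v\ne s$, take the first slot in which a neighbor of $v$ transmits. Let $A(v)$ be a channel used by exactly one neighbor of $v$ in that slot. Choose $A(s)$ arbitrarily.

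### B. Performance Analysis

**Lemma 3.** *Algorithm 1 uses at most $k$ channels, and no node transmits twice in a slot. In every slot, a silent node with a transmitting neighbor has a channel used by exactly one of its neighbors.*

*Proof.* Tokens of rank $r$ move into the layer-$i$ nodes of a cell from at most 25 cells, each of which sends fewer than $M$ of them. At most one more is created there. Hence $X_{i,r}$ has at most $25M$ nodes per cell, and (1) bounds the number of channels.

If two different pairs $(i,r)$ have the same slot, their layers differ by at least 3. Their sets are then disjoint and have no common neighbor.

Let $v$ be silent and have a transmitting neighbor in a cell $Q$. All transmitting neighbors of $v$ lie in one set $X_{i,r}$. Apply Fact 1 to the unit disk around $v$. Some transmitting neighbor in $Q$ has a color that no other transmitting neighbor in $Q$ has. No other cell of the same class contains a neighbor of $v$, so its channel is as required. ∎

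**Lemma 4.** *Every node of $X_{i,r}$ is informed before slot $\tau(i,r)$, and all nodes are informed by slot $l+1+3\rho$.*

*Proof.* We use induction on the slot. Suppose all earlier transmitters were informed when they transmitted. By Lemma 3 and step 5, all their neighbors are informed as well.

Let $v\in X_{i,r}$. If $i=0$, then $v=s$. Otherwise, a token of rank $r$ on $v$ was either moved or deleted. In the first case, the parent of $v$ lies in $X_{i-1,r}$ and transmitted in slot $\tau(i,r)-1$. In the second, a node in the cell of $v$ lies in $X_{i,r+1}$ and transmitted in slot $\tau(i,r)-3$. In both cases $v$ is informed in time.

Finally, every leader transmits by slot $l+1+3\rho$, and it is adjacent to all other nodes of its cell. ∎

**Theorem 2.** *There is an absolute constant $c$ with the following property. Given $k\ge1$, the node positions of a UDG $G$, and a source $s$ of depth $l\ge2$, RTS computes in polynomial time an assignment of at most $k$ channels and a single-radio schedule of length at most*
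$$l+1+\frac{c\log l}{k}.$$

*Proof.* For $k<250c_0$, this follows from Fact 2. Otherwise, each token of rank $r+1$ consumes at least $M$ tokens of rank $r$, so $M^\rho\le(4l+1)^2\le l^7$. Since $\mu\ge k/(100c_0)$, we get $3\rho\le2100c_0(\log l)/k$. Lemmas 3 and 4 give the bound. At most $2|V|$ tokens are created, and each moves at most $l$ times, so the running time is polynomial. ∎

By Theorems 1 and 2, the worst-case overhead under dynamic assignment is $\Theta(1+(\log l)/k)$. When $k>c\log l$, the worst-case latency is exactly $l+1$.

## VI. Lower Bound for Semi-Dynamic Assignment

The assignment computed by RTS depends on the source. In this section, we show that this dependence is necessary. We first give a nine-node *junction* that no assignment can make fast in three directions. We then overlay three trees that branch at the same junctions, and we realize the resulting drawing as a UDG. Throughout, each node has a single radio and a fixed reception channel.

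### A. The Junction

The junction consists of the nodes
$$\begin{gathered}w=(0,-1.2),\quad z=(0,0),\quad o=(0,0.9),\\ a=(-0.6,-0.6),\quad x=(-1.3,-0.1),\quad p=(-0.9,0.7),\\ b=(0.6,-0.6),\quad y=(1.3,-0.1),\quad q=(0.9,0.7).\end{gathered}$$
Its edges are exactly $wa,wb,az,bz,ax,by,xp,yq,po,qo,zo$.

```
     p --- o --- q
    /      |      \
   x       z       y
    \     / \     /
     `-- a   b --'
          \ /
           w
```

The nodes $w,p,o,q$ are its *ports*. For each $\sigma\in\{1,2,3\}$, Table I names an entry port, some exit ports, and a condition under which the junction is *$\sigma$-bad*. Under any assignment, at least one of the three conditions holds.

**Table I: The three uses of a junction**

| $\sigma$ | Entry | Exits | All shortest paths to the exits | $\sigma$-bad if |
|---|---|---|---|---|
| 1 | $p$ | $w,q$ | $pxaw$, $poq$ | $A(x)\ne A(o)$ |
| 2 | $q$ | $w,p$ | $qybw$, $qop$ | $A(y)\ne A(o)$ |
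| 3 | $w$ | $p,o,q$ | $waxp$, $wazo$, $wbzo$, $wbyq$ | $A(x)=A(y)$ |

An exit is *late* if $\mathrm{rcv}(\text{exit})-\mathrm{rcv}(\text{entry})$ exceeds the distance between these two ports in the junction.

**Lemma 5.** *Suppose that the delivery path to each $\sigma$-exit passes through the $\sigma$-entry and afterwards stays in the junction. If the junction is $\sigma$-bad, then some $\sigma$-exit is late.*

*Proof.* Suppose no exit is late. Then each of these delivery paths ends with a path listed in Table I, traversed at one hop per slot.

For $\sigma=1$, node $p$ informs $x$ and $o$ in the same slot, so $A(x)=A(o)$. For $\sigma=2$, node $q$ likewise forces $A(y)=A(o)$.

For $\sigma=3$, there is a slot in which $a$ informs $x$, $b$ informs $y$, and one of $a,b$ informs $z$. If $A(x)=A(y)$, then $a$ and $b$ use the same channel, and $z$ cannot receive from either. Hence $A(x)\ne A(y)$. ∎

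### B. Three Trees with Common Junctions

Fix $h\ge1$, and put $R=100h$ and $\delta=1/R$. Let $e_1,e_2,e_3$ be the unit vectors at angles $330^\circ,210^\circ,90^\circ$, so that their sum is zero. Define
$$e_0=e_1-e_2,\qquad g_\sigma=e_\sigma+\delta e_0,\qquad f_\sigma(u)=\langle u,e_\sigma\rangle,\qquad s_\sigma=-2Re_\sigma .$$
The side of the triangle $s_1s_2s_3$ opposite $s_\sigma$ lies on the line $f_\sigma=R$.

For $i=(i_1,i_2,i_3)\in\{0,\dots,h\}^3$, write $|i|=i_1+i_2+i_3$. For integers $0\le j<3^{|i|}$, let
$$P(i,j)=i_1g_1+i_2g_2+i_3g_3+\delta\,\frac{j+1/2}{3^{|i|}}\,e_0 .$$
The points with $i\in\{0,\dots,h-1\}^3$ are the *junction points*.

A *$\sigma$-row* consists of the points $P(i,j)$ obtained by fixing the two coordinates other than $i_\sigma$ in $\{0,\dots,h-1\}$ and letting $i_\sigma$ and $j$ vary. There are $h^2$ such rows for each $\sigma$. The drawing $F_\sigma$ consists of the following directed segments, for every point $P(i,j)$ of every $\sigma$-row.

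1. If $i_\sigma=0$, let $Q$ be the point with $f_\sigma=-R$ on the line through $P(i,j)$ parallel to $g_\sigma$. Draw $s_\sigma\to Q\to P(i,j)$.
2. If $i_\sigma<h$, let $i'$ be $i$ with coordinate $\sigma$ increased by one. Draw segments from $P(i,j)$ to $P(i',3j)$, $P(i',3j+1)$ and $P(i',3j+2)$.
3. If $i_\sigma=h$, draw a segment from $P(i,j)$ in direction $g_\sigma$ up to the line $f_\sigma=R+1$. Its end is a *leaf* of the row.

**Lemma 6.** *Each $F_\sigma$ is a tree drawn without crossings, and its segments point within $3^\circ$ of $e_\sigma$. The junction points are distinct, and each has one incoming and three outgoing segments in every $F_\sigma$.*

*Proof.* The segments parallel to $g_\sigma$, and those of step 2, have directions $e_\sigma+\theta\delta e_0$ with $2/3\le\theta\le4/3$. These are within $2^\circ$ of $e_\sigma$. Every $P(i,j)$ has norm at most $2h$, and $|\delta e_0|=\sqrt3/R$. Hence all points $Q$ and all leaves are within $4h$ of the axis $\mathbb Re_\sigma$. The segments $s_\sigma Q$ therefore deviate from $e_\sigma$ by at most $\arctan(4h/R)<3^\circ$.

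Apart from the segments $s_\sigma Q$, the drawing of a row lies in the strip
$$\Big\{\sum_{\tau\ne\sigma}i_\tau g_\tau+t\,g_\sigma+\delta\xi e_0:\ t\in\mathbb R,\ 0<\xi<1\Big\}.$$
Taking determinants in the basis $(e_1,e_2)$, we have
$$\det(g_1,g_2)=1,\quad\det(g_2,g_3)=1-3\delta,\quad\det(g_3,g_1)=1+3\delta,$$
and $1\le|\det(g_\sigma,e_0)|\le2$.

Thus $\det(g_\sigma,\cdot)$ maps the strips to translates of an interval of length at most $2\delta$. Two different rows give translates that differ by $n\kappa-n'\kappa'$. Here $\kappa,\kappa'$ are distinct members of $\{1,1\pm3\delta\}$, and $n,n'$ are integers, not both zero, of absolute value less than $h$. The absolute difference is at least $3\delta$ if $n=n'$, and at least $1-6\delta h>3\delta$ otherwise. Hence the strips are disjoint.

Within a strip, $(t,\xi)$ are affine coordinates. The segments of step 2 preserve the order of $\xi$ between consecutive integer values of $t$. The other segments keep $\xi$ constant and lie in $t\le0$ or $t\ge h$. So there are no crossings within a strip. Finally, the segments $s_\sigma Q$ lie in $f_\sigma\le-R$ and have distinct ends $Q$, while the rest of $F_\sigma$ lies in $f_\sigma\ge-R$.

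Every junction point belongs to one $\sigma$-row for each $\sigma$, which gives the last assertion. ∎

Let $H$ be the plane graph formed by $F_1,F_2,F_3$ and the sides of the triangle $s_1s_2s_3$, with a vertex at every endpoint and every intersection. Segments from two different ones of these four figures are never parallel, so each edge of $H$ belongs to exactly one figure. Each junction point has degree 12. Only the ends of the step 3 segments protrude from the triangle, and the leaves have degree 1.

Let $N$ be the total number of vertices and edges of $H$. Then $h\le N\le2^{O(h)}$. In the basis $(e_1,e_2)$, all endpoints have rational coordinates with $O(h)$ bits, and hence so do all intersections. There is therefore a number $\gamma$, with $2^{-O(h)}\le\gamma\le1$, that bounds each of the following from below:

- the distance between two vertices;
- the distance from a vertex to an edge not incident with it;
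- the angle, in radians, between two edges at a vertex.

Give an edge $e$ of $F_\sigma$ a weight $\omega(e)$ equal to the increase of $f_\sigma$ along it. Give an edge of the triangle its Euclidean length $|e|$ as weight. Then $0.99|e|\le\omega(e)\le|e|$ for all edges. Since $\cos57^\circ/\cos3^\circ$ and $\cos30^\circ$ are both below $7/8$,
$$f_\sigma\text{ changes by at most }\tfrac78\,\omega(e)\text{ along any edge }e\text{ outside }F_\sigma. \tag{2}$$

### C. Realization as a Unit Disk Graph

Put $\Lambda=\lceil100/\gamma\rceil$ and $\lambda=\lceil100\Lambda N/\gamma\rceil$. Enlarge the drawing of $H$ by the factor $0.9\lambda$, and draw a disk of radius $\Lambda$ around each vertex. The quantities $|e|$ and $\omega(e)$ keep their original values. We place nodes as follows.

*Wires.* On the part of each edge $e$ between its two disks, place $\lceil\lambda\omega(e)\rceil+1$ equally spaced nodes, with one on each boundary circle. We call this path a *wire*. Its spacing is $(0.9\lambda|e|-2\Lambda)/\lceil\lambda\omega(e)\rceil$, which lies in $[0.8,1]$.

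*Ordinary disks.* At a vertex that is not a junction point, join each wire end to the center by nodes at unit spacing. The three sources are the center nodes at $s_1,s_2,s_3$.

*Junction disks.* At a junction point, place a translate of the junction with $z$ at the center. Counterclockwise from about $30^\circ$, the twelve wire ends are
$$\mathrm{in}_2,\ \ \mathrm{out}_3^1,\mathrm{out}_3^2,\mathrm{out}_3^3,\ \ \mathrm{in}_1,\ \ \mathrm{out}_2^1,\mathrm{out}_2^2,\mathrm{out}_2^3,\ \ \mathrm{in}_3,\ \ \mathrm{out}_1^1,\mathrm{out}_1^2,\mathrm{out}_1^3,$$
where the subscript names the tree. Table II divides them into four cyclically consecutive groups.

**Table II: Attaching the wires to a junction**

| Port | Group of wire ends | Main end |
|---|---|---|
| $q$ | $\mathrm{out}_1^3,\ \mathrm{in}_2,\ \mathrm{out}_3^1$ | $\mathrm{in}_2$ |
| $o$ | $\mathrm{out}_3^2$ | $\mathrm{out}_3^2$ |
| $p$ | $\mathrm{out}_3^3,\ \mathrm{in}_1,\ \mathrm{out}_2^1$ | $\mathrm{in}_1$ |
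| $w$ | $\mathrm{out}_2^2,\ \mathrm{out}_2^3,\ \mathrm{in}_3,\ \mathrm{out}_1^1,\ \mathrm{out}_1^2$ | $\mathrm{in}_3$ |

Join consecutive ends of each group by nodes along the boundary circle. Join each port to its main end by nodes along a straight *spoke*. Use spacing in $[0.9,1]$ in both cases. A group together with these added nodes, excluding the port itself, is the *arm* of that port.

By Tables I and II, $\mathrm{in}_\sigma$ lies in the arm of the $\sigma$-entry. The three ends $\mathrm{out}_\sigma^1,\mathrm{out}_\sigma^2,\mathrm{out}_\sigma^3$ lie in arms of $\sigma$-exits, and every $\sigma$-exit has at least one of them.

Let $G'$ be the resulting UDG. We call the set of nodes in a closed disk a *zone*.

**Lemma 7.** *The graph $G'$ has the following properties.*

1. *Different zones are not adjacent, and an inner node of a wire has only its two wire neighbors.*
2. *Each zone is connected and has diameter at most $6\Lambda$.*
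3. *In a junction zone, different arms are not adjacent, and each arm is adjacent to the junction only at its port.*

*Proof.* After enlargement, each vertex is at distance at least $90\Lambda$ from all other vertices and all non-incident edges. The same bound follows for two disjoint edges. Among the edges at one vertex, a point of one edge at distance at least $\Lambda$ from the vertex is at least $\Lambda\sin\gamma\ge80$ from every other edge. So different wires are not adjacent, and neither are different zones.

Consider an inner node of a wire and a node of an incident zone other than that wire's end. Both are at least $0.8$ from the end, and they subtend an angle of at least $90^\circ$ there. Their distance is at least $0.8\sqrt2>1$. This proves (1).

Ordinary zones have diameter at most $2\Lambda$. In a junction zone, each arm node reaches its port along an arc of at most $66^\circ$ and a spoke, in at most $2.5\Lambda$ hops. Since $\Lambda\ge100$, this proves (2).

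For (3), the spokes from $q,o,p,w$ point within $4^\circ$ of $30^\circ,90^\circ,150^\circ,270^\circ$, respectively. Seen from a port, every other junction node is at distance at least $0.8$ and at an angle of at least $85^\circ$ from the spoke. Its squared distance from any added node of that spoke is thus at least $(1-\cos85^\circ)(0.8^2+0.9^2)>1$.

The added nodes of the spokes from $p$ and $o$ are more than 1 apart already in projection onto direction $30^\circ$. The pair $q,o$ is symmetric, and the other pairs of spokes are separated by more than 1 horizontally or vertically. Finally, a spoke stays within $1.2$ of the radius to its main end, and different groups are separated by an angle of at least $\gamma$. Hence each arc is far from the other arms, as well as from the junction. ∎

The graph $G'$ is connected and has at most $2^{Ch}$ nodes, for an absolute constant $C$. Let $l\ge2^{Ch}$ be any integer.

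At the center node $u$ of each leaf of $F_\sigma$, attach a *tail* of $l-\mathrm{dist}(s_\sigma,u)$ unit edges in direction $g_\sigma$. The tails of one tree prolong widely separated parallel wires outside the triangle, and the tails of different trees diverge. Each tail is therefore a pendant path, and distances within $G'$ do not change. Call the final graph $G$.

### D. Latency Analysis

**Lemma 8.** *Each $s_\sigma$ has depth $l$ in $G$. Let $u$ be a leaf of $F_\sigma$. Every simple path of at most $l+h$ hops from $s_\sigma$ to the end of the tail at $u$ traverses exactly the wires of the path from $s_\sigma$ to $u$ in $F_\sigma$.*

*Proof.* By Lemma 7(2), a path of weight $W$ in $H$ yields a walk of at most $\lambda W+7\Lambda N$ hops between any nodes of its first and last zones. Conversely, by Lemma 7(1), a simple path of $G'$ between two zones traverses whole wires, each at most once. These wires form a trail in $H$, and the number of hops is at least $\lambda$ times its weight.

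The function $f_\sigma$ increases by $3R+1$ from $s_\sigma$ to $u$. The path in $F_\sigma$ has exactly this weight. Any other trail from $s_\sigma$ to $u$ uses an edge outside the tree $F_\sigma$, so by (2) its weight is at least $3R+1+\gamma/9$. Therefore
$$\lambda(3R+1)\le\mathrm{dist}(s_\sigma,u)\le\lambda(3R+1)+7\Lambda N .$$
Since $\lambda\gamma/9>7\Lambda N+h$, a simple path to $u$ that follows any other trail has more than $\mathrm{dist}(s_\sigma,u)+h$ hops. This proves the second assertion.

For $\tau\ne\sigma$, the source $s_\tau$ is an endpoint of the side $f_\sigma=R$. Following that side, it reaches $u$ by a path of weight at most $\sqrt3R+4h+1\le2R$. Hence
$$\mathrm{dist}(s_\tau,u)\le2\lambda R+7\Lambda N\le\mathrm{dist}(s_\sigma,u).$$
So each source is exactly $l$ hops from the ends of its own tails, and at most $l$ hops from all other tail nodes. All nodes of $G'$ are within $2^{Ch}\le l$ hops of it. ∎

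**Lemma 9.** *For every assignment $A$, there is a $\sigma$ with $T(G,s_\sigma,A)\ge l+h/9$.*

*Proof.* Give the junction at $P(i,j)$ the mass $3^{-|i|}$. The total mass is $h^3$. Each junction is $\sigma$-bad for some $\sigma$ and lies in a $\sigma$-row, and there are $3h^2$ rows in all. Hence there are a $\sigma$ and a $\sigma$-row whose $\sigma$-bad junctions have total mass at least $h/3$.

Consider any schedule from $s_\sigma$. We may assume that its length is at most $l+h$. By Lemma 8, the delivery path to the end of each tail of $F_\sigma$ follows the wires of $F_\sigma$. In every junction zone on its way, this path runs from $\mathrm{in}_\sigma$ to an outgoing end of $F_\sigma$. It is simple, so by Lemma 7(3) it enters the junction at the $\sigma$-entry and stays there until it leaves by a $\sigma$-exit.

Every $\sigma$-exit of every junction occurs in this way for some tail. An initial part of a delivery path is again a delivery path, so Lemma 5 applies. Each $\sigma$-bad junction thus has a late exit, and at least one of its three outgoing wires in $F_\sigma$ is attached to that exit.

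Choose a leaf of the selected row uniformly at random. Step 2 makes the row a forest of complete ternary trees of height $h$. The path to the chosen leaf therefore passes through a given junction point $P(i,j)$ of the row with probability $3^{-|i|}$. Given that it does, it takes each outgoing wire with probability $1/3$. The expected number of junctions that it leaves by a late exit is at least $h/9$. Fix a leaf for which this number is at least $h/9$.

Cut the delivery path to the end of its tail at the ports where it enters and leaves junctions. On each piece, $\mathrm{rcv}$ increases by at least the distance in $G$ between the two ends. On a piece from an entry to a late exit, it increases by at least one more. By the triangle inequality, these distances sum to at least $l$. The end of the tail is therefore informed no earlier than $l+h/9$. ∎

**Theorem 3.** *There is an absolute constant $c'>0$ with the following property. For every sufficiently large $l$, there is a UDG $G$ with three nodes $s_1,s_2,s_3$, each of depth $l$, such that in the single-radio model*
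$$\max_{\sigma\in\{1,2,3\}}T(G,s_\sigma,A)\ge l+c'\log l$$
*for every $k$ and every assignment $A:V\to\{1,\dots,k\}$.*

*Proof.* Take $h=\lfloor(\log l)/C\rfloor$, and apply Lemmas 8 and 9. ∎

The order of this overhead is optimal. Assigning the same channel to all nodes does not depend on the source, and it gives overhead $O(\log l)$ by Fact 2.

Theorems 2 and 3 also separate the two strategies on a single network. With $k>c\log l$ channels, dynamic assignment serves each of the three sources of $G$ in at most $l+1$ slots. Every semi-dynamic assignment needs at least $l+c'\log l$ slots for one of them.

## VII. Conclusion

We determined the order of the worst-case broadcast overhead under an optimal channel assignment, for centralized schedules in SR-MC unit disk networks. It is $\Theta(1+(\log l)/k)$ when reception channels may depend on the source, and $\Theta(\log l)$ for every $k$ when they may not. In particular, no scheduler in the semi-dynamic model of [1] can guarantee latency $l+o(\log l)$, however many channels it has and however they are assigned.

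The bounds are asymptotic, and we have not optimized the constants, which are large in Theorem 2. Determining them remains open. So does the case of exactly two possible sources, since the junction of Section VI needs all three.

## References

[1] L. You, Z. Yuan, B. Tang, and G. Chen, "Minimum latency broadcast scheduling in single-radio multi-channel wireless ad-hoc networks," arXiv:1304.5330, 2013.

[2] R. Gandhi, S. Parthasarathy, and A. Mishra, "Minimizing broadcast latency and redundancy in ad hoc networks," in *Proc. ACM MobiHoc*, 2003.

[3] S. C.-H. Huang, P.-J. Wan, X. Jia, H. Du, and W. Shang, "Minimum-latency broadcast scheduling in wireless ad hoc networks," in *Proc. IEEE INFOCOM*, 2007.

[4] N. Alon, A. Bar-Noy, N. Linial, and D. Peleg, "A lower bound for radio broadcast," *J. Comput. Syst. Sci.*, vol. 43, pp. 290–298, 1991.

[5] I. Gaber and Y. Mansour, "Centralized broadcast in multihop radio networks," *J. Algorithms*, vol. 46, no. 1, pp. 1–20, 2003.

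[6] L. Gąsieniec, D. Peleg, and Q. Xin, "Faster communication in known topology radio networks," in *Proc. ACM PODC*, 2005.

[7] F. Cicalese, F. Manne, and Q. Xin, "Faster centralized communication in radio networks," in *Proc. ISAAC*, 2006.

[8] S. Shan, W. Wang, H. Du, X. Gao, and W. Wu, "An efficient approximation for minimum latency broadcast in multi-channel multi-hop wireless networks," *IEEE Commun. Lett.*, vol. 14, no. 5, 2010.

[9] F. Claude, R. Dorrigiv, S. Kamali, A. López-Ortiz, P. Prałat, J. Romero, A. Salinger, and D. Seco, "Broadcasting in conflict-aware multi-channel networks," Univ. of Waterloo, Tech. Rep. CS-2012-22, 2012.

[10] C. Newport, "Radio network lower bounds made easy," arXiv:1405.7300, 2014.

[11] G. Even, Z. Lotker, D. Ron, and S. Smorodinsky, "Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks," *SIAM J. Comput.*, vol. 33, no. 1, pp. 94–136, 2003.

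[12] S. Smorodinsky, "Conflict-free coloring and its applications," arXiv:1005.3616, 2010.
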